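# Mini-Batch Adam Tunes Itself to a Universal Power Law of Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss spikes in Adam have been traced to the second-moment estimate, which keeps decaying while gradients are small. The original proof of this mechanism covers one spike, in one dimension, without momentum or sampling. We analyze mini-batch Adam with any momentum on nearly interpolating least-squares problems in any dimension, including non-convex ones.

Let $\beta_2\to1$, with the ratio of label noise $\sigma$ to learning rate $\eta$ vanishing as a power of $1-\beta_2$. If Adam's $\varepsilon$ is small enough, the loss is usually near $\sigma^2$ and spikes to order $\eta^2/(1-\beta_2)$ forever. The fraction of steps at which the loss is at least a proportion $s$ of the way between these levels, on a logarithmic scale, is $(1-\beta_2)^{s+o(1)}$, once steps with an atypically large second moment are set aside. This law is independent of the data, the model, the batch size and the momentum. It holds because Adam drives the tail index of its linearized dynamics to an explicit critical value between almost-sure and mean-square stability. The same index predicts when the next spike begins.

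## 1 Introduction

Training with Adam (Kingma & Ba, 2015) is often interrupted by sudden, short-lived increases of the loss. Bai et al. (2025) attribute them to *decoupling*. When gradients are small, the second moment $v_t$ decays on its own until the preconditioned Hessian crosses the threshold $2/\eta$. They prove a five-stage description of one spike for $L(\theta)=\theta^2/2$ and $\beta_1=0$. They name two remaining difficulties: high-dimensional non-convex problems, and the timing of spikes under mini-batch noise.

These difficulties concern the basic questions about spikes. **Does an unstable Adam run settle into small oscillations or keep spiking? How often does the loss reach a given height, and what determines when a spike starts?**

We answer these questions near interpolation. The relevant quantity is the *tail index* $\alpha_t$, the critical order $p$ below which the $p$-th moment of the linearized mini-batch dynamics decays. Its critical value is

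$$
p_*=\frac{2\log\frac1{1-\beta_2}}{\log\frac1{1-\beta_2}+2\log\frac\eta\sigma}.
$$

Our main contributions are:

(i) We locate Adam's stochastic edge of stability. The index is almost never below $p_*$, and it is near $p_*$ for a positive fraction of training (Sec. 4.2).

(ii) We prove that the loss follows a power law with exponent $p_*/2$ between the noise floor and the spike height (Sec. 4.3).

(iii) We forecast spikes on the order of $1/(1-\beta_2)$ steps ahead, and prove that they recur from every initialization and for every $\beta_1\in[0,1)$ (Sec. 5). When $p_*>1$, they start before the preconditioned Hessian reaches $2/\eta$.

## 2 Related Works

**Edge of Stability.** Cohen et al. (2022) identified the adaptive edge of stability. For full-batch Adam, Bock & Weiß (2019) constructed period-two orbits. Fong & Yang (2026) proved a restoring effect toward the edge on rank-one and diagonal quadratics and, without momentum, on general objectives. Stochastic stability has been measured in mean square (Wu et al., 2018; Cai et al., 2026), by batch sharpness (Andreyev et al., 2026), and by Lyapunov exponents (Chemnitz & Engel, 2025). **In our regime Adam selects an intermediate moment, whose order is set by its hyperparameters and the noise level.**

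**Heavy Tails of Stochastic Optimization.** Random linear recursions have power-law tails (Kesten, 1973). For SGD the exponent depends on the step size, the batch size and the data (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The closest rigorous work is by Gess & Heydecker (2026). For single-sample SGD on a shallow network with scalar inputs, they show that the probability of a spike decays with a Cramér exponent. Our Proposition 4.3 is a matrix analogue of that estimate. **Our main theorems determine which exponent Adam's feedback produces in the long run.**

**Loss Spike Analysis.** Ma et al. (2022) and Tang et al. (2026) map spiking regimes in $(\beta_1,\beta_2)$. Chowdhery et al. (2023) mitigate spikes by rewinding and skipping batches. Tian & Paquette (2026) reproduce spikes in stochastic quadratic models. To our knowledge, no earlier work proves a long-run law for the sizes of Adam's spikes.

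**Borrowed Ideas.** Homogeneous Lyapunov functions for moments go back at least to Baxendale & Stroock (1988). The predictable preconditioner and logarithmic sum in Lemma A.1 follow Défossez et al. (2022). The corrected parameter in Lemma A.2 is a linear version of the projection of Katzenberger (1991). Matching a noise-induced escape time to a slow drift is the idea behind self-induced stochastic resonance (Muratov et al., 2005). Patzelt & Pawelzik (2011) argued that adaptive controllers tune themselves to criticality.

## 3 Distinct Loss Spike Mechanism in Mini-Batch Adam

**Model.** For $\theta\in\mathbb R^d$, let $r_i(\theta)$ be the prediction on example $i\le n$ minus its clean label. Set $L(\theta)=|r(\theta)|^2/(2n)$, and let $J(\theta)\in\mathbb R^{n\times d}$ be the Jacobian of $r$.

**Assumption 3.1.** The map $r$ takes values in a subspace $S\subseteq\mathbb R^n$ with $\dim S\ge2$. Its Jacobian is bounded and Lipschitz. For some $\mu>0$, $|J(\theta)^\top x|\ge\mu|x|$ for all $\theta$ and all $x\in S$.

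We assume this throughout. It covers every realizable linear regression of rank at least two, whether under- or overparameterized. It also covers two-layer networks with $n\ge2$ linearly independent inputs, fixed nonzero outer weights, and an activation whose derivative is Lipschitz and lies between two positive constants.

**Adam Algorithm.** At step $t$, draw a batch $B_t=(i_1,\dots,i_b)$ of $b\ge3$ independent uniform indices. Draw fresh i.i.d. label noises $\xi_j$ that are bounded, symmetric and not identically zero. With $m_0=v_0=0$ and any $\theta_1$,

$$
g_t=\frac1b\sum_{j=1}^b\big(r_{i_j}(\theta_t)+\sigma\xi_j\big)\nabla r_{i_j}(\theta_t),
$$

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\theta_{t+1}=\theta_t-\eta\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon}.
$$

Hats denote the usual bias corrections.

**Regime.** Write

$$
\kappa=1-\beta_2,\qquad h=\eta/\sqrt\kappa,\qquad \nu=\sigma/h .
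$$

Fix the model, the law of $\xi$, $b$, $\beta_1\in[0,1)$ and $\varepsilon_0=\varepsilon/\eta>0$. All limits are along a sequence of hyperparameters with

$$
\kappa\to0,\qquad 0<\sigma/\eta\to0,\qquad h\operatorname{Lip}(J)=O(1),\qquad \frac{\log\kappa}{\log\nu}\to p_*\in(0,2].
$$

For example, $\sigma/\eta=\kappa^a$ gives $p_*=2/(1+2a)$. The third condition is vacuous for linear models and otherwise says $\eta^2=O(1-\beta_2)$. The levels

$$
\ell_s=\frac{\sigma^{2(1-s)}h^{2s}}{2n},\qquad 0\le s\le1,
$$

run from the noise floor $\ell_0\asymp\sigma^2$ to the spike height $\ell_1\asymp\eta^2/(1-\beta_2)$.

**Differences Between SGD and Adam.** The following heuristic guides the proofs. With a frozen preconditioner of tail index $\alpha$, a run of unlucky batches lifts the residual from $\sigma$ to $h$ with probability about $\nu^\alpha$. For SGD on a quadratic, $\alpha$ never changes. For Adam, $v_t$ decays at rate $\kappa$, and when $\alpha<2$ it is replenished mainly by the largest excursions. Balance requires $\nu^\alpha\approx\kappa$, that is, $\alpha=p_*$.

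## 4 Loss Spike Analysis of Mini-Batch Adam

**Frequencies.** We write $\operatorname{Fr}(\mathcal E)$ for the long-run fraction of steps at which $\mathcal E$ holds. Every bound on $\operatorname{Fr}$ is asserted almost surely, for both the lower and the upper limit, once $\kappa$ is small. Constants and $o(1)$ terms are deterministic and independent of $\theta_1$.

Call step $t$ *$R$-regular* if $\|v_{t-1}\|_1\le R\eta^2$. Let $\operatorname{Fr}_R(\mathcal E)$ be the frequency of $R$-regular steps at which $\mathcal E$ holds.

**Proposition 4.1** (see App. A.1 for proof). *Steps that are not $R$-regular have frequency at most $C(R^{-1/6}+\sqrt\kappa)$, with $C$ independent of $R$.*

### 4.1 Adam's Tail Index and Stability

Define the fast state $z_t$ and the slow state $\omega_t$ by

$$
x_t=r(\theta_t)/h,\qquad z_t=(x_t,\,m_{t-1}/h),\qquad w_t=v_t/\eta^2,\qquad \omega_t=(J(\theta_t),\,w_{t-1}).
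$$

Thus $z_t\in Z=S\times\mathbb R^d$ and $\omega_t\in\Omega=\mathcal J\times[0,\infty)^d$, where $\mathcal J$ is the compact closure of the set of Jacobians. Note that $L(\theta_t)\ge\ell_s$ exactly when $|x_t|\ge\nu^{1-s}$.

Let $D(w)=\operatorname{diag}\big(1/(\sqrt w+\varepsilon_0)\big)$ and $W_B=\frac1b\sum_je_{i_j}e_{i_j}^\top$. Freezing $\omega=(J,w)$ and dropping the label noise gives the linear step

$$
A_B(\omega)(x,m)=\big(x-JD(w)m^+,\ m^+\big),\qquad m^+=\beta_1m+(1-\beta_1)J^\top W_Bx .
$$

Let $A^{(k)}(\omega)$ be the product of $k$ such matrices with independent batches. The **tail index** is

$$
\alpha(\omega)=\sup\big\{p>0:\ \mathbb E\|A^{(k)}(\omega)\|^p\to0\text{ as }k\to\infty\big\}\in[0,\infty],
$$

with $\sup\emptyset=0$. Put $\alpha_t=\alpha(\omega_t)$. For comparison, the preconditioned Hessian of Bai et al. (2025), at zero residual and without bias correction, is $\hat H=\frac{1-\beta_1}{1+\beta_1}\eta^{-1}D(w)J^\top J/n$.

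**Proposition 4.2** (see App. A.3 for proof). *The map $\alpha:\Omega\to[0,\infty]$ is continuous. If $\lambda_{\max}(\hat H)\ge2/\eta$, then $\alpha\le1$. Moreover, $\max_J\alpha(J,0)\to0$ as $\varepsilon_0\to0$.*

The index measures the short-term risk of an excursion. Let $t_0$ be a deterministic time after which bias correction changes each coordinate of the step by a relative amount at most $\kappa$. Put $N=\lceil\log^2\kappa\rceil$.

**Proposition 4.3** (see App. A.5 for proof). *Fix $R$ and $0<q<p$, and let $\nu\le y=o(1/N)$. Let $P_t$ be the probability, given the past, that $|z_{t+k}|\ge y$ for some $0\le k\le N$. At every $R$-regular step $t\ge t_0$:*

*(i) if $\alpha_t\ge p$, then $P_t\le CN\big((|z_t|+\nu)/y\big)^q$;*

*(ii) if $\alpha_t\le q$, then $P_t\ge c(\nu/y)^p$.*

### 4.2 Decoupling Drives the Index to a Critical Value

**Assumption 4.4.** $\alpha(J,0)<p_*$ for every $J\in\mathcal J$.

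This says that $\varepsilon$ alone does not stabilize training. By Proposition 4.2 it holds whenever $\varepsilon/\eta$ is small enough. If $p_*>1$, it suffices that $\lambda_{\max}(\hat H)\ge2/\eta$ at $v=0$ for every $J$.

**Theorem 4.5 (Critical Index)** (see App. A.6 for proof). *Under Assumption 4.4, for every $\delta>0$ there is $c>0$ such that*

$$
\operatorname{Fr}(\alpha_t\le p_*-\delta)\to0,\qquad \operatorname{Fr}(|\alpha_t-p_*|\le\delta)\ge c .
$$

For $p_*<2$, Adam therefore spends a positive fraction of training strictly beyond the mean-square stability threshold.

### 4.3 The Universal Power Law

**Theorem 4.6 (Law of Loss Spikes)** (see App. A.6 for proof). *Under Assumption 4.4 there is $R_0$ such that, for every fixed $R\ge R_0$ and $s\in(0,1)$,*

$$
\boxed{\ \operatorname{Fr}_R\big(L(\theta_t)\ge\ell_s\big)=(1-\beta_2)^{\,s+o(1)}=(\ell_0/\ell_s)^{\,p_*/2+o(1)}.\ }
$$

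**Remark 4.7 (Spikes versus Oscillations).** A steady oscillation that keeps $v_t$ at order $\eta^2$ has loss of order $\eta^2$. Full-batch Adam has such orbits. When $p_*<2$, Theorem 4.6 and Proposition 4.1 show that mini-batch Adam reaches this level on a vanishing fraction of steps. Sampling thus removes the oscillating regime at every fixed batch size $b\ge3$.

## 5 Stage-wise Characterization and Prediction of Spikes

While gradients are small, $v_t$ should shrink by a factor $e^{-T}$ in $T/\kappa$ steps. This suggests the forecasts

$$
T_-=\inf\{T\ge0:\alpha(J,e^{-T}w)\le p_*\},\qquad T_+=\inf\{T\ge0:\alpha(J,e^{-T}w)<p_*\}.
$$

For a given $(J,w)$, the intervals $(T_-,T_+)$ belonging to different values of $p_*$ are disjoint. Hence $T_-=T_+$ for all but countably many $p_*$.

**Theorem 5.1 (Spike Forecast)** (see App. A.7 for proof). *Let $p_*<2$. Run Adam from states at times $t\ge t_0$ with $z_t\to0$ and $\omega_t\to(J,w)$.*

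*(i) **Low loss and preconditioner decay.** For $T<T_-$,*

$$
\max_{0\le k\le T/\kappa}\Big(|z_{t+k}|+\big|\omega_{t+k}-(J,\beta_2^kw)\big|\Big)\to0\quad\text{in probability}.
$$

*(ii) **Spike onset.** For $T>T_+$,*

$$
\lim_{a\downarrow0}\ \liminf_{\kappa\to0}\ \mathbb P\Big(\max_{0\le k\le T/\kappa}L(\theta_{t+k})\ge a\,\ell_1\Big)=1 .
$$

These statements correspond to the first three stages of Bai et al. (2025). The last two stages, preconditioner growth and recovery, are described here through frequencies. Theorems 4.5 and 4.6 show that the index and the loss recover, and the next theorem shows that the cycle repeats.

**Theorem 5.2 (Recurrence)** (see App. A.7 for proof). *Let $p_*<2$ and let Assumption 4.4 hold. For every $\delta>0$ there are constants $T,M$ such that*

$$
\operatorname{Fr}\Big(\ell_1/M\le\max_{0\le k\le T/\kappa}L(\theta_{t+k})\le M\ell_1\Big)\ge1-\delta .
$$

*The spikes are brief: $\operatorname{Fr}_R(L(\theta_t)\ge\ell_1/M)=O(\kappa)$ for each $R$.*

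**Remark 5.3 (The Hessian Criterion).** Suppose $\alpha(J,w)>p_*>1$. Then $\alpha\ge p_*>1$ along the decay curve up to $T_+$. By Proposition 4.2, $\lambda_{\max}(\hat H)<2/\eta$ along that whole curve, including at the predicted onset.

**Remark 5.4 (Interventions).** The forecast does not depend on future batches, so rewinding and resampling leaves the onset time unchanged to leading order. Reducing $\beta_2$ lowers the height scale $\eta^2/\kappa$ but shortens the time scale $1/\kappa$. Raising $\varepsilon$ until $\alpha>p_*$ along the entire curve gives $T_-=\infty$ and removes spikes on this time scale.

## 6 Conclusion and Discussion

Near interpolation, preconditioner decay and mini-batch noise hold Adam at a critical tail index. That index determines both when spikes begin and how the loss is distributed.

**Limitations.** (1) The results are asymptotic, with the problem and batch size fixed. Constants come from compactness, and we report no experiments. (2) The upper bound in Theorem 4.6 concerns regular steps. The other steps have arbitrarily small frequency, but we do not prove the same power law on them. (3) We need the square loss, a uniformly nondegenerate Jacobian, and $0<\sigma\ll\eta$. Exact interpolation, cross-entropy and noise-dominated pretraining are not covered.

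## Appendix A: Proofs of Theoretical Results

**Notation.** Write $\beta=\beta_1$, $J_t=J(\theta_t)$ and $D_t=D(w_t)$. From now on, $g_t$ and $m_t$ denote the gradient and momentum divided by $h$. With $\zeta_t=\frac1b\sum_j\xi_je_{i_j}$ and $u_t=D_tm_t$, Adam reads

$$
g_t=J_t^\top(W_{B_t}x_t+\nu\zeta_t),\qquad w_t=(1-\kappa)w_{t-1}+g_t^2,\qquad \theta_{t+1}=\theta_t-h\hat u_t,
$$

where $|\hat u_t-u_t|\le\kappa|u_t|$ for $t\ge t_0$. Finitely many initial steps do not affect frequencies, so we ignore them.

Let $\Omega_R=\{(J,w)\in\Omega:|w|_1\le R\}$, let $\mathbf 1_R$ indicate $\omega_t\in\Omega_R$, and put $\psi_t=\min(|z_t|,1)$. Constants $c,C>0$ may depend on the fixed data and on parameters such as $R,p,q$, but never on $\kappa$. We take $\kappa$ small and use

$$
\nu^2=o(\kappa),\qquad \nu^{p_*}=\kappa^{1+o(1)},\qquad |g_t|\le C(|x_t|+\nu).
$$

**Time averages.** Let $\mathbb E_t$ condition on everything before batch $t$, and put $\Delta U_t=\mathbb E_tU_{t+1}-U_t$. Let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t\le T}X_t$ along an arbitrary free ultrafilter. Bounds valid for every ultrafilter hold for both lower and upper limits. The strong law for bounded martingale differences gives the following facts, almost surely and simultaneously for all ultrafilters.

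- If $U$ is adapted and bounded, then $\langle\Delta U\rangle=0$.
- If $U$ is adapted, bounded below and has bounded increments, then $\langle\Delta U\rangle\ge0$.
- If $X_t$ is bounded and determined a fixed number of steps after $t$, then $\langle X_t\rangle=\langle\mathbb E_tX_t\rangle$.

### A.1 A Priori Bounds

Set $Y_0=1$ and $Y_t=(1-\kappa)Y_{t-1}+|x_t|^2+\kappa$. Then $Y_t\ge\max(1,|x_t|^2)$ and $|w_t|_1\le CY_t$. The next lemma therefore implies Proposition 4.1.

**Lemma A.1.** *We have $|u_t|\le C$ and $\langle\mathbf 1_R\psi_t^2\rangle\le C_R\kappa$. Also $\operatorname{Fr}(Y_t>R)\le C(R^{-1/6}+\sqrt\kappa)$, with $C$ independent of $R$.*

*Proof.* **Step 1 (Size of the updates).** Since $w_t\ge\beta_2^kw_{t-k}$,

$$
|u_t|\le\sum_{k\ge0}(\beta/\sqrt{\beta_2})^k|D_{t-k}g_{t-k}| .
$$

Each coordinate of $D_tg_t$ is at most one in absolute value. Hence $|u_t|\le C$, $|x_{t+1}-x_t|\le C$, and $w_t$ grows at most polynomially. The inequality $1-1/a\le\log a$ gives

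$$
|D_tg_t|^2\le\sum_i\log\frac{w_{t,i}+\varepsilon_0^2}{w_{t-1,i}+\varepsilon_0^2}+d\log\frac1{\beta_2}.
$$

The logarithms telescope. Thus $E_t:=|D_tg_t|^2+|u_t|^2+|u_{t-1}|^2+\kappa$ satisfies $\langle E_t\rangle\le C\kappa$. Coordinatewise, $|\sqrt{w_t}-\sqrt{w_{t-1}}|\le|g_t|+\kappa\sqrt{w_{t-1}}$, so

$$
\|D_tD_{t-1}^{-1}-I\|\le|D_tg_t|+2\kappa. \tag{1}
$$

**Step 2 (Descent).** Put $F_t=\sqrt{1+|x_t|^2}$ and $\gamma_t=J_t^\top x_t/F_t$. As a function of $\theta/h$, $F$ has the bounded gradient $\gamma$. This gradient is uniformly Lipschitz because $h\operatorname{Lip}(J)=O(1)$. For $U_t=F_t-\frac\beta{1-\beta}\gamma_t\cdot u_{t-1}$, Taylor's formula gives

$$
U_{t+1}-U_t\le-\frac{\gamma_t\cdot(u_t-\beta u_{t-1})}{1-\beta}+CE_t\le-\gamma_t\cdot D_tg_t+CE_t .
$$

The second inequality uses (1) and $u_t-\beta u_{t-1}=(1-\beta)D_tg_t+\beta(D_tD_{t-1}^{-1}-I)u_{t-1}$.

Choose $C_0$ with $|g_t|\le C_0F_t$. The matrix $\bar D=\operatorname{diag}\big(1/(\sqrt{\beta_2w_{t-1}}+C_0F_t+\varepsilon_0)\big)$ is known before batch $t$, and $0\le D_t-\bar D\le C_0F_t\bar DD_t$. Young's inequality and $C_0F_t\bar D\le I$ give

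$$
|\gamma_t\cdot(D_t-\bar D)g_t|\le\frac{F_t}{2n}\gamma_t\cdot\bar D\gamma_t+C|D_tg_t|^2 .
$$

Since $\mathbb E_tg_t=F_t\gamma_t/n$, we get $\Delta U_t\le-\frac{F_t}{2n}\gamma_t\cdot\bar D\gamma_t+C\,\mathbb E_tE_t$. Averaging and applying Assumption 3.1,

$$
\Big\langle\frac{|x_t|^2}{F_t\big(\sqrt{|w_{t-1}|_1}+F_t\big)}\Big\rangle\le C\kappa. \tag{2}
$$

On regular steps the averaged quantity is at least $c_R\min(|x_t|,1)^2$, and $|m_{t-1}|\le C_R|u_{t-1}|$. This proves the bound on $\psi_t$.

**Step 3 (Tightness).** Because $x_t$ has bounded increments, $Y_t\ge c|x_t|^2\min(|x_t|,1/\kappa)$ and $Y_t\le CY_{t-1}$. In particular, $F_t\le C(Y_t^{1/3}+\sqrt{\kappa Y_t})$.

Define $\Psi$ on $[1,\infty)$ by $\Psi(1)=0$ and $\Psi'(Y)=1/(Y^{5/6}+\sqrt\kappa\,Y)$. Then (2) gives $\langle|x_t|^2\Psi'(Y_{t-1})\rangle\le C\kappa$. By concavity,

$$
\Psi(Y_t)-\Psi(Y_{t-1})\le\Psi'(Y_{t-1})\big(|x_t|^2+\kappa-\kappa Y_{t-1}\big).
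$$

Summing and using $\Psi\ge0$ yields $\langle(Y_t^{-1/6}+\sqrt\kappa)^{-1}\rangle\le C$. Markov's inequality finishes the proof. ∎

### A.2 Fast and Slow Variables

For $\omega=(J,w)$, let $\Xi(\omega)\zeta=(1-\beta)(-JD(w)J^\top\zeta,\ J^\top\zeta)$. Put $\bar z_t=|z_t|+\nu$.

**Lemma A.2.** *There is an adapted $\tilde\omega_t=(J(\tilde\theta_t),w_{t-1})$ such that, at $R$-regular steps with $|z_t|\le1$,*

$$
z_{t+1}=A_{B_t}(\omega_t)z_t+\nu\,\Xi(\omega_t)\zeta_t+O\big((\bar z_t+\kappa)\bar z_t\big),\qquad |\omega_{t+1}-\omega_t|\le C(\bar z_t+\kappa), \tag{3}
$$

$$
|\tilde\omega_t-\omega_t|\le C|z_t|,\qquad \tilde\omega_{t+1}-\tilde\omega_t=(0,-\kappa w_{t-1})+O(|z_t|^2+\nu^2+\kappa^2). \tag{4}
$$

*Proof.* By (1), $\hat u_t=D_{t-1}m_t+O((\bar z_t+\kappa)\bar z_t)$. Also $x_{t+1}=x_t-J_t\hat u_t+O(|\hat u_t|^2)$ and $\|J_{t+1}-J_t\|\le C|\hat u_t|$. This gives (3).

The matrix $K=JDJ^\top$ is positive definite on $S$. Define $G=DJ^\top K^{-1}$ on $S$, and

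$$
\Gamma(x,m)=Gx+\tfrac\beta{1-\beta}(I-GJ)Dm .
$$

Consider a frozen step $z^+=(x-JDm^+,m^+)$ with $m^+-\beta m\in\operatorname{range}J^\top$. Since $(I-GJ)DJ^\top=0$, we have $(I-GJ)Dm^+=\beta(I-GJ)Dm$. Hence $\Gamma(z-z^+)=Dm^+$.

Set $\tilde\theta_t=\theta_t-h\Gamma_tz_t$, with $\Gamma_t$ evaluated at $(J_t,D_{t-1})$. Then

$$
(\tilde\theta_t-\tilde\theta_{t+1})/h=\hat u_t-\Gamma_t(z_t-z_{t+1})+(\Gamma_{t+1}-\Gamma_t)z_{t+1}=O\big((\bar z_t+\kappa)\bar z_t\big),
$$

because $\Gamma$ is locally Lipschitz in $(J,D)$. Together with the recursion for $w_t$, this gives (4). ∎

We record two consequences. First, let $V$ be continuous and positively homogeneous of degree $p>0$. For every $\delta>0$ there are $\rho,C$ such that

$$
|V(z_{t+1})-V(A_{B_t}(\omega)z_t)|\le\delta|z_t|^p+C\nu^p\qquad\text{if }|\omega_t-\omega|\le\rho,\ |z_t|\le\rho. \tag{5}
$$

If $\nu/|z_t|$ is small, this follows from (3) by rescaling to $|z_t|=1$ and using uniform continuity. Otherwise both terms on the left are $O(\nu^p)$. The bound is uniform over compact families of $\omega$ and $V$.

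Second, unrolling the momentum gives

$$
|z_{t+k}|\le\beta^k|m_{t-1}|+C\Big(\nu+\max_{0\le j\le k}|x_{t+j}|\Big). \tag{6}
$$

### A.3 Lyapunov Functions for the Frozen Dynamics

Fix $\omega$. A *word* is a finite product of the matrices $A_B(\omega)$, possibly empty. The next lemma is where sampling matters. It fails for full-batch Adam at the edge of stability.

**Lemma A.3.** *Let $E\subseteq Z$ be invariant under all $A_B$. There is no linear map $M:E\to E$ for which $\|MA|_E\|$ is bounded above and away from zero over all words $A$.*

*Proof.* **Step 1 (Spectrum of one batch).** We have the invariant splitting $Z=Z_0\oplus Z_1$, with $Z_0=S\times\operatorname{range}J^\top$ and $Z_1=\{0\}\times\ker(JD)$. On $Z_1$, $A_B=\beta I$. On $Z_0$ use the coordinates $(x,x')=(x,JDm)\in S\times S$. The step becomes

$$
x'\leftarrow\beta x'+(1-\beta)H_Bx,\qquad\text{then}\quad x\leftarrow x-x',\qquad\text{where }H_B=KW_B|_S. \tag{7}
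$$

Give $S$ the inner product $x^\top K^{-1}\tilde x$. Then $H_B=\frac1b\sum_ja_{i_j}\otimes a_{i_j}$, where the vectors $a_i=Ke_i$ span $S$.

An eigenvalue $\lambda\ge0$ of $H_B$ contributes to the spectrum of $A_B$ the roots of $X^2-(1+\beta-(1-\beta)\lambda)X+\beta$. Non-real roots have modulus $\sqrt\beta$. The root $1$ occurs only for $\lambda=0$ and is then simple. The root $-1$ occurs only for $\lambda=\lambda_c:=2(1+\beta)/(1-\beta)$.

Call $B$ *good* if $\lambda_c$ is not an eigenvalue of $H_B$. Then the only possible eigenvalue of $A_B$ on the unit circle is a semisimple $1$. Its spectral projection $\Pi_B$ has range $\ker H_B\times\{0\}$. On $S\times\{0\}$ it acts as the orthogonal projection onto that range.

**Step 2 (Good batches cover the data).** Let $a_i\ne0$, and choose $a_j$ independent of $a_i$. The determinant of $\lambda_cI-(1-s)a_i\otimes a_i-s\,a_j\otimes a_j$ is a polynomial in $s$ of degree exactly two. So one of $s=0,1/b,2/b$ is not a root. As $b\ge3$, this gives a good batch containing $i$.

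Let $\Pi$ be the product of the projections $\Pi_B$ of these batches. It maps $Z$ into $S\times\{0\}$. There it is a product of orthogonal projections with no common nonzero fixed vector, so it has norm less than one. Hence $\Pi^k\to0$.

**Step 3 (Contradiction).** Suppose the set $\mathcal M$ of maps with $c\le\|MA|_E\|\le C$ for all words $A$ is nonempty. It is closed and stable under right multiplication by each $A_B$.

For $M\in\mathcal M$ and good $B$, boundedness of $MA_B^k$ forces $M$ to vanish on the expanding spectral subspace of $A_B|_E$. Thus $MA_B^k\to M\Pi_B$, and $M\Pi_B\in\mathcal M$. It follows that $M\Pi^k\in\mathcal M$ for all $k$. This contradicts $\Pi^k\to0$. ∎

Call $p>0$ *admissible at $\omega$* if some continuous $V:Z\to\mathbb R$, positively homogeneous of degree $p$, satisfies

$$
\mathbb EV(A_Bz)-V(z)\ge|z|^p\qquad\text{for all }z. \tag{8}
$$

The function $V$ may change sign, so no irreducibility is needed.

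**Lemma A.4.** *At most $\dim Z$ values of $p$ are not admissible at $\omega$.*

*Proof.* Identify homogeneous functions with continuous functions on the unit sphere. If $p$ is not admissible, the range of $V\mapsto\mathbb EV(A_B\,\cdot)-V$ misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on the sphere with

$$
\int\mathbb EV(A_Bz)\,d\pi=\int V\,d\pi\qquad\text{for all }V .
$$

Let $E$ be the span of its support. Taking $V=\operatorname{dist}(\cdot,E)^p$ shows that $E$ is invariant. For $M:E\to E$, the quantity $\Phi(M)=\int|Mz|^pd\pi$ is comparable to $\|M\|^p$, and $\mathbb E\Phi(MA_B)=\Phi(M)$. With $M_k=A_{B_1}\cdots A_{B_k}|_E$, the sequence $\Phi(M_k)$ is therefore a nonnegative martingale of mean one. It converges almost surely.

For each word $A$, we have $\Phi(M_kA)-\Phi(M_k)\to0$ almost surely. Otherwise the difference would exceed some $\delta$ in absolute value infinitely often. By the conditional Borel–Cantelli lemma, the following batches would spell $A$ at infinitely many of those times, contradicting convergence.

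If the limit of $\Phi(M_k)$ were positive, a limit point $M$ of the bounded sequence $M_k$ would satisfy $\Phi(MA)=\Phi(M)>0$ for all words. Lemma A.3 excludes this. So $M_k\to0$ almost surely, while $\mathbb E\|M_k\|^p$ stays between two positive constants. By uniform integrability, $\mathbb E\|M_k\|^q\to0$ for all $q<p$.

The subspaces $Z^{[q]}=\{z:\mathbb E|A^{(k)}z|^q\to0\}$ decrease with $q$. We have shown that $E\subseteq Z^{[q]}$ for all $q<p$, but $E\not\subseteq Z^{[p]}$. Their dimension can drop in this way at most $\dim Z$ times. ∎

If $p>\alpha(\omega)$ is admissible, then

$$
V(z^\circ)>0\quad\text{for some }z^\circ. \tag{9}
$$

Otherwise, summing (8) gives $\sum_k\mathbb E|A^{(k)}z|^p\le-V(z)$ for every $z$, and so $p\le\alpha(\omega)$.

*Proof of Proposition 4.2.* By submultiplicativity, $\mathbb E\|A^{(k)}\|^p\to0$ exactly when this expectation is below one for some $k$. That condition is open in $\omega$, so $\alpha$ is lower semicontinuous.

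Take an admissible $p>\alpha(\omega)$. At nearby points we still have $\mathbb EV(A_Bz)\ge V(z)$, so $\mathbb EV(A^{(k)}z^\circ)\ge V(z^\circ)>0$. Hence $\alpha\le p$ there. By Lemma A.4, $\alpha$ is upper semicontinuous.

The matrix $\mathbb EA_B$ is given by (7) with $K/n$ in place of $H_B$. If $\lambda_{\max}(\hat H)\ge2/\eta$, then $\lambda_{\max}(K/n)\ge\lambda_c$, so $\mathbb EA_B$ has an eigenvalue at most $-1$. Thus $\mathbb E\|A^{(k)}\|\ge1$ and $\alpha\le1$.

Finally, each $J$ has a row $i$ with squared norm at least $\mu^2/n$. At $w=0$ and for small $\varepsilon_0$, the batch $(i,\dots,i)$ therefore has spectral radius at least $c/\varepsilon_0$, with $c$ independent of $\varepsilon_0$. This batch has probability $n^{-b}$, so $\alpha(J,0)\le b\log n/\log(c/\varepsilon_0)$. ∎

### A.4 Three Drift Inequalities for Adam

**Lemma A.5.**

*(a) Let $\mathcal K\subset\Omega$ be compact, with $\alpha>p>0$ on $\mathcal K$. There are $\rho>0$ and a continuous $V(\omega,z)\ge|z|^p$, homogeneous of degree $p$ in $z$, such that $V_t=V(\tilde\omega_t,z_t)$ satisfies*

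$$
\Delta V_t\le-\tfrac14|z_t|^p+C\nu^p\qquad\text{if }\tilde\omega_t\in\mathcal K,\ |z_t|\le\rho .
$$

*(b) Let $p>\alpha(\omega)$ be admissible, with $V$ as in (8). There are $k_0$ and $\rho>0$ such that*

$$
\mathbb E_tV(z_{t+k_0})-V(z_t)\ge\tfrac14(|z_t|^p+\nu^p)\qquad\text{if }|\omega_t-\omega|\le\rho,\ |z_t|\le\rho .
$$

*(c) For every $R$ and $0<q<p\le2$ there is an adapted $U_t$ with $|U_t|\le C\psi_t^q$ and*

$$
\Delta U_t\ge\tfrac12\mathbf 1_R\psi_t^p-C\mathbf 1_{R+1}\big(\psi_t^{2+q}+\kappa\psi_t^q+\nu^q\big).
$$

*Proof.* **(a)** By compactness and submultiplicativity, a single $k_1$ gives $\mathbb E\|A^{(k_1)}\|^p\le\frac12$ on $\mathcal K$. Let $V(\omega,z)=\sum_{0\le k<k_1}\mathbb E|A^{(k)}(\omega)z|^p$. On $\mathcal K$,

$$
\mathbb EV(\omega,A_Bz)-V(\omega,z)\le-\tfrac12|z|^p .
$$

Now apply (5). By (4) and uniform continuity, replacing $\tilde\omega_t$ by $\tilde\omega_{t+1}$ costs an arbitrarily small multiple of $|z_{t+1}|^p\le C\bar z_t^p$.

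**(b)** Consider the frozen recursion $\hat z_{k+1}=A_{B_k}\hat z_k+\Xi\zeta_k$ with unit noise. As in (5), the drift of $V(\hat z_k)$ is at least $\frac12|\hat z_k|^p-C_1$.

By symmetry of $\xi$, $\mathbb E|X+\xi a|^p\ge c|a|^p$ for all fixed vectors $X,a$. Apply this to one label noise of the first batch, conditionally on everything else. For every $\hat z_0$,

$$
\mathbb E|\hat z_{k+1}|^p\ge c\sum_i\mathbb E|A^{(k)}\Xi e_i|^p. \tag{10}
$$

We claim that the right side is not $O(k)$. The set $Z'=\{z:\mathbb E|A^{(k)}z|^p=O(k)\}$ is an invariant subspace containing $Z_1$. In the coordinates (7), $\operatorname{range}\Xi=\{(-x,x):x\in S\}$, and $A_B(-x,x)\in(-x,0)+\operatorname{range}\Xi$. So if $Z'$ contained $\operatorname{range}\Xi$, it would equal $Z$. But (8) gives $\mathbb EV(A_Bz)\ge(1+c)V(z)$. By (9), $\mathbb E|A^{(k)}z^\circ|^p$ then grows exponentially. This proves the claim.

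Hence some $k_0$ satisfies $\frac12\sum_{1\le k<k_0}\mathbb E|\hat z_k|^p\ge C_1k_0+1$ for all $\hat z_0$. Summing the drifts,

$$
\mathbb EV(\hat z_{k_0})-V(\hat z_0)\ge\tfrac12(|\hat z_0|^p+1).
$$

Take $\hat z_0=z_t/\nu$ and drive both recursions by the same randomness. Iterating (3) $k_0$ times shows that $|z_{t+k_0}-\nu\hat z_{k_0}|/\bar z_t$ is arbitrarily small when $\rho$ and $\kappa$ are small. Homogeneity and uniform continuity give (b).

**(c)** At each point of $\Omega_R$ choose an admissible exponent in $(q,p)$. By (4), (5) and compactness, there are $\rho\in(0,1)$ and finitely many exponents $p_j\in(q,p)$, functions $V_j$ and Lipschitz cutoffs $\chi_j\ge0$ with the following properties:

- Each $\chi_j$ is supported in $\Omega_{R+1/2}$, and $\sum_j\chi_j\ge1$ on $\Omega_R$.
- If $\chi_j(\tilde\omega_t)>0$ and $|z_t|\le\rho$, then $\Delta V_j(z_t)\ge\frac12|z_t|^{p_j}-C\nu^{p_j}$.

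Set

$$
U_t=\mathbf 1\{|z_t|\le\rho\}\sum_j\chi_j(\tilde\omega_t)V_j(z_t).
$$

Choose $\rho'<\rho$ so that, on $\Omega_{R+1}$, $|z_t|\le\rho'$ implies $|z_{t+1}|\le\rho$.

If $\omega_t\notin\Omega_{R+1}$, then $U_t=U_{t+1}=0$. If $\omega_t\in\Omega_{R+1}$ and $|z_t|>\rho'$, the inequality holds for large $C$ because $U$ is bounded.

In the remaining case, the increments of the $V_j$ contribute at least $\frac12\mathbf 1_R|z_t|^p-C\nu^q$. By (4), the changes of the cutoffs cost at most

$$
C(|z_t|^2+\kappa)\bar z_t^{\,q}\le C(|z_t|^{2+q}+\kappa|z_t|^q+\nu^q).\qquad∎
$$

### A.5 Proof of Proposition 4.3

Both claims are trivial if $|z_t|\ge y$, so assume $|z_t|<y$. While $|z|=O(y)$, (3) and (4) show that $\omega$ and $\tilde\omega$ stay within $O(N(y+\kappa))=o(1)$ of $\omega_t$ for $N$ steps.

**(i)** Apply Lemma A.5(a) with exponent $q$ on a compact neighborhood of $\Omega_R\cap\{\alpha\ge p\}$ on which $\alpha>q$. Stop when $|z|\ge y$ or after $N$ steps. Optional stopping gives $y^qP_t\le C|z_t|^q+CN\nu^q$.

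**(ii)** Cover the compact set $\Omega_R\cap\{\alpha\le q\}$ by finitely many balls of half the radius given by Lemma A.5(b), with admissible exponents $p'\in(q,p)$. Use the $V$, $p'$ and $k_0$ of a ball containing $\omega_t$.

Let $\tau$ be the first $j$ with $|z_{t+jk_0}|\ge y$. For $j\le N/k_0$, put $a_j=\mathbb E_tV(z_{t+(j\wedge\tau)k_0})$. By (3), the stopped state has norm at most $Cy$, so $|a_j|\le Cy^{p'}$. Lemma A.5(b) gives

$$
a_{j+1}-a_j\ge\tfrac14\mathbb E_t\big[(|z_{t+jk_0}|^{p'}+\nu^{p'})\mathbf 1_{\tau>j}\big]\ge c\big(|a_j|+\nu^{p'}-Cy^{p'}P_t\big).
$$

Suppose $Cy^{p'}P_t\le\nu^{p'}/2$. Then $a_{j+1}\ge a_j+c(|a_j|+\nu^{p'}/2)$. So $a_j$ becomes nonnegative within $O(\log(1/\nu))$ steps, and exceeds $Cy^{p'}$ within another $O(\log(1/\nu))$ steps. This is a contradiction, because $\log(1/\nu)=o(N)$. Hence $P_t\ge c(\nu/y)^{p'}\ge c(\nu/y)^p$. ∎

### A.6 Proofs of Theorems 4.5 and 4.6

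**Step 1 (Upper bound on the tail).** Average Lemma A.5(c) with $p=p_*$ and use Lemma A.1. For every $q<p_*$,

$$
\langle\mathbf 1_R\psi_t^{p_*}\rangle\le C(\kappa+\nu^q).
$$

Since $q$ is arbitrary, this average is at most $\kappa^{1-o(1)}$. Markov's inequality gives, for $s\in(0,1)$,

$$
\operatorname{Fr}_R(|z_t|\ge\nu^{1-s})\le\kappa^{s-o(1)}. \tag{11}
$$

This proves the upper bound in Theorem 4.6.

**Step 2 (The index does not stay below $p_*$).** Let $0<q<p$, and let $y$ be as in Proposition 4.3. Suppose $|z|$ reaches $y$ within $N$ steps of an $R$-regular step. The first such step is then $(R+1)$-regular, and it arises in this way from at most $N+1$ starting times. Averaging Proposition 4.3(ii) gives

$$
c(\nu/y)^p\operatorname{Fr}_R(\alpha_t\le q)\le(N+1)\operatorname{Fr}_{R+1}(|z_t|\ge y). \tag{12}
$$

Take $q<p<p_*$ and $y=\sqrt\nu$. By (11), $\operatorname{Fr}_R(\alpha_t\le q)\le\nu^{(p_*-p)/2-o(1)}\to0$. Since $R$ is arbitrary, Proposition 4.1 gives the first claim of Theorem 4.5.

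**Step 3 (The index approaches $p_*$).** Fix $R_1$ such that $R_1$-regular steps have frequency at least $3/4$. Given $\delta>0$, define

$$
\mathcal G=\Omega_{R_1+1}\cap\{\alpha\ge p_*+\delta\},\qquad \mathcal K=\Omega_{R_1+1}\cap\{\alpha\ge p_*+\delta/2\}.
$$

These sets are compact. By Assumption 4.4, $|w|_1\ge c_0>0$ on $\mathcal G$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one near $\mathcal G$ and vanishes on $\Omega_{R_1+1}\setminus\mathcal K$. Set

$$
\varphi(J,w)=\chi(J,w)\Big(R_1+1-\sum_iw_i\Big)_+^3,\qquad \dot\varphi=-w\cdot\nabla_w\varphi .
$$

The function $\dot\varphi$ is bounded, vanishes outside $\Omega_{R_1+1}$, and is nonnegative on $\mathcal G$. On $\mathcal G\cap\Omega_{R_1}$ we have $\varphi\ge1$ and $\dot\varphi\ge3c_0$.

Let $p=\min(2,p_*+\delta/4)$, so that $\nu^p=o(\kappa)$. Take $V_t$ from Lemma A.5(a) for $\mathcal K$ and $p$. For a large constant $\Lambda$, consider the bounded process

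$$
U_t=\big(\varphi(\tilde\omega_t)-\Lambda V_t\big)_+ .
$$

If $U_t=0$, then $\Delta U_t\ge0$. If $U_t>0$, then $\tilde\omega_t\in\mathcal K$ and $|z_t|^p\le C/\Lambda$. In that case Taylor's formula, (4) and Lemma A.5(a) give

$$
\Delta U_t\ge\kappa\dot\varphi(\tilde\omega_t)-C(|z_t|^2+\nu^2+\kappa^2)+\Lambda\big(\tfrac14|z_t|^p-C\nu^p\big)\ge\kappa\dot\varphi(\tilde\omega_t)-o(\kappa).
$$

The last step uses $p\le2$ and the choice of $\Lambda$. Averaging gives $\langle\mathbf 1_{U_t>0}\,\dot\varphi(\tilde\omega_t)\rangle\le o(1)$.

By Lemma A.1, $\operatorname{Fr}_{R_1+1}(|z_t|>\kappa^{1/4})\to0$. Outside this exceptional set, $\tilde\omega_t\in\mathcal G\cap\Omega_{R_1}$ implies $U_t>0$. Therefore

$$
3c_0\operatorname{Fr}_{R_1}(\tilde\omega_t\in\mathcal G)\le C\operatorname{Fr}_{R_1+1}(\tilde\omega_t\notin\mathcal G)+o(1).
$$

The two frequencies sum to at least $3/4$, so the one on the right is bounded below. By (4) and continuity of $\alpha$,

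$$
\operatorname{Fr}_{R_1+1}(\alpha_t\le p_*+2\delta)\ge c. \tag{13}
$$

With Step 2, this proves Theorem 4.5.

**Step 4 (Lower bound on the tail).** Take $y=C_2\nu^{1-s}$ with $C_2$ large. By (12) and (13),

$$
\operatorname{Fr}_{R_1+2}(|z_t|\ge y)\ge cN^{-1}\nu^{s(p_*+3\delta)} .
$$

Consider one such step $t$. The preceding $N$ steps are $(R_1+3)$-regular, because $w_{t-1-k}\le\beta_2^{-k}w_{t-1}$. Since $u$ is bounded, $|m_{t-N-1}|\le C$. Also $\beta^N=o(\nu)$. By (6), one of the steps $t-N,\dots,t$ has $|x|\ge cy\ge\nu^{1-s}$. Hence

$$
\operatorname{Fr}_{R_1+3}(L(\theta_t)\ge\ell_s)\ge cN^{-2}\nu^{s(p_*+3\delta)} .
$$

Since $\delta$ is arbitrary, Theorem 4.6 holds with $R_0=R_1+3$. ∎

### A.7 Proofs of Theorems 5.1 and 5.2

Let step $t$ be $R$-regular, and put $Q_k=\sum_{0\le j\le k}|z_{t+j}|^2$. As long as $Q_k\le1$ and $k\le T/\kappa$, the steps are $R'$-regular for a constant $R'$. Summing (4) and using the recursion for $w$ then gives

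$$
\big|\omega_{t+k}-(J_t,\beta_2^kw_{t-1})\big|+|\tilde\omega_{t+k}-\omega_{t+k}|\le C\sqrt{Q_k}+o(1). \tag{14}
$$

**Proof of Theorem 5.1(i).** The curve $\{(J,e^{-T'}w):0\le T'\le T\}$ has a compact neighborhood $\mathcal K$ on which $\alpha>p$ for some $p\in(p_*,2]$. Let $\tau$ be the first $k$ with $Q_k>\rho$, capped at $\lfloor T/\kappa\rfloor$. For small fixed $\rho$, (14) shows that Lemma A.5(a) applies before $\tau$. Optional stopping gives

$$
\mathbb E\,Q_\tau^{p/2}\le\mathbb E\sum_{k\le\tau}|z_{t+k}|^p\le C|z_t|^p+C\nu^p/\kappa\to0 .
$$

So $Q_{\lfloor T/\kappa\rfloor}\to0$ in probability, and (14) gives the claim.

**Proof of Theorem 5.1(ii).** Choose $0\le T_1<T_2<T$ and $0<q_1<q_2<p_*$ such that $\alpha(J,e^{-T'}w)<q_1$ for $T'\in[T_1,T_2]$. By (14), we can fix $\rho\in(0,1)$ such that $\alpha_{t+k}\le q_1$ whenever $Q_k\le\rho$ and $T_1\le\kappa k\le T_2$.

For a small constant $y$, let $\tau$ be the first $k$ with $|z_{t+k}|\ge y$ or $Q_k>\rho$, capped at $\lfloor T/\kappa\rfloor$. We show that $\tau$ is usually caused by the first condition.

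Use Lemma A.5(c) with $R'$, $p=2$ and $q\in(p_*,2)$. Before $\tau$, and for small $y$, the drift is at least $\frac14|z|^2-C\kappa y^q-C\nu^q$. Since $|z_{t+\tau}|\le Cy$ and $\nu^q=o(\kappa)$, optional stopping gives $\mathbb EQ_\tau\le Cy^q+o(1)$. Thus

$$
\mathbb P(Q_\tau>\rho)\le Cy^q/\rho+o(1). \tag{15}
$$

Next, place at least $c/(\kappa N)$ disjoint blocks of $N+1$ steps in $[T_1/\kappa,T_2/\kappa]$. Fix $s\in(0,1)$. Call a block *successful* if it starts before $\tau$ and contains a step with $|z|\ge\nu^{1-s}$.

By Proposition 4.3(ii), a block starting before $\tau$ is successful with conditional probability at least $c\nu^{sq_2}$. Since $Q_k\le1$ for $k<\tau$, at most $1+\nu^{-2(1-s)}$ blocks are successful. Taking expectations,

$$
\mathbb P(\tau>T_2/\kappa)\le C\kappa N\nu^{-sq_2-2(1-s)}\to0, \tag{16}
$$

provided $s$ is so close to one that $sq_2+2(1-s)<p_*$.

By (15) and (16), $|z|$ reaches $y$ within $T/\kappa$ steps with probability at least $1-Cy^q/\rho-o(1)$. By (6) and $z_t\to0$, $|x|$ then reaches $cy$, so $L\ge c^2y^2\ell_1$. Letting $y\downarrow0$ proves the claim. ∎

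**Proof of Theorem 5.2.** By Lemma A.1 and Proposition 4.1, we can choose $R$ so that $R$-regular steps with $|z_t|\le\kappa^{1/4}$ have frequency at least $1-\delta/3$.

By Assumption 4.4 and continuity, there are $T_1$ and $q_1<p_*$ with $\alpha<q_1$ on $\Omega_{2Re^{-T_1}}$. Take $T_2=T_1+1$ and $T=T_1+2$. The preceding proof then applies to all these starting states with the same $\rho$ and the same constants. Fix $y$ so that its failure probability is at most $\delta/3$. Averaging over $t$ shows that the window $[t,t+T/\kappa]$ contains a loss of at least $c^2y^2\ell_1$ with frequency at least $1-2\delta/3$.

If the window contains a loss above $M\ell_1$, then $Y_{t+\lfloor T/\kappa\rfloor}>e^{-2T}M$. By Lemma A.1, this has frequency at most $\delta/3$ for large $M$. Enlarging $M$ so that $1/M\le c^2y^2$ proves the first claim. Finally,

$$
\operatorname{Fr}_R(L(\theta_t)\ge\ell_1/M)\le M\langle\mathbf 1_R\psi_t^2\rangle=O(\kappa).\qquad∎
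$$
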